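# A Short Proof of the Parametric Rate for Message Identification Divergence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message identification (M-I) divergence, introduced by She, Liu and Fan, measures the difference between two discrete distributions. Their main result states that a weighted ensemble of window kernel estimators of this divergence has mean squared error $O(\Gamma^{-1})$ on $\Gamma$ samples. In this paper, we prove that rate with no bias expansion and no bias cancellation. We first show that the kernel moves the empirical distribution by only $O(\Gamma^{-1/2})$, whatever the sample is. A Lipschitz estimate then gives the rate for all bounded weights, and even for a single window. The original formula is undefined with positive probability, so we assign it a default value on an exponentially rare event and show why this is necessary. We also correct the accompanying bias and variance theorems and prove them in a sharper form.

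**Index Terms:** Message Identification (M-I) Divergence, Divergence Estimation, Discrete Kernel, Ensemble Estimator, Mean Squared Error

## I. Introduction

Many tasks in data analysis, such as clustering and outlier detection, compare distributions through an information divergence. The distributions are usually known only through samples, so the divergence has to be estimated. The usual benchmark is a mean squared error (MSE) inversely proportional to the sample size, known as the parametric rate.

For continuous densities, smoothing creates a bias that decays slowly in high dimension. Sricharan, Wei and Hero [2] cancelled this bias with a weighted ensemble of entropy estimators, and Moon and Hero [3] extended the method to $f$-divergences. She, Liu and Fan [1] adapted it to M-I divergence on a finite grid. They interpolate the mass functions by smooth densities, expand the bias and variance through four lemmas, cancel the leading bias terms, and finally expand a logarithm. We know of no other proof of their result.

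On a finite alphabet, more elementary tools are available. Wang and van Ryzin [4] proved consistency and asymptotic normality for smoothed frequencies, and Ba and Lo [5] did so for unsmoothed plug-in divergences. Such limit theorems do not control the MSE, since rare samples may dominate it. For example, the plug-in Kullback–Leibler estimator has infinite bias [6]. The classical way to control moments, found in Cramér [7, §27.7] and extended to polynomially bounded functions by Oehlert [8], is to use smoothness near the true parameter and a crude bound elsewhere.

In this paper, we show that two short properties of the kernel make this classical argument work for the estimator of [1]. The only outside result used is Hoeffding's inequality.

### A. Message Identification Divergence

Let $\mathbb U=\{1,\dots,L\}^d$ and $n=L^d$. As in [1], $P$ and $Q$ are fixed distributions with support $\mathbb U$. Their probability mass functions (p.m.f.s) $p$ and $q$ therefore have positive minima $p_{\min}$ and $q_{\min}$. We write $\|\cdot\|$ for the Euclidean norm and $\delta_x$ for the point mass at $x$.

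**Definition 1** ([1]). For $\varpi>0$, the M-I divergence is
$$D=D_\varpi(P\parallel Q)=\log F-\varpi,\qquad F=\sum_{x\in\mathbb U}p(x)\,e^{\varpi p(x)/q(x)}.$$

The main result of [1] is the bound $\mathrm{MSE}(\hat D)=O(\Gamma^{-1})$ for its ensemble estimator $\hat D$. This is Eq. (50) there, deduced from its Theorems 1–3. Read literally, the bound cannot hold, because the formula for $\hat D$ may divide by zero or take the logarithm of a nonpositive number. Definition 3 below supplies a default value for degenerate samples. That is our only change to the estimator, and we add no assumption on $P$, $Q$ or $\varpi$.

### B. Organization

Section II proves the two properties of the kernel. Section III deduces the MSE bound and states the bias and variance bounds. Section IV applies the MSE bound to the weights of [1] and explains why degenerate samples need separate treatment. Section V concludes. The proof of the MSE bound does not use the appendices.

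## II. The Properties of the Window Kernel

Fix an integer window size $1\le\tilde d<(L-1)/2$ and put $V=(2\tilde d+1)^d-1\le n$. Call $x,y\in\mathbb U$ neighbors if $0<\|x-y\|_\infty\le\tilde d$. Let $A$ be the matrix with $A_{xy}=1/V$ for neighbors and $A_{xy}=0$ otherwise. It is symmetric and nonnegative, with row sums at most $1$.

**Definition 2.** Let $v$ be the empirical p.m.f. of $M\ge2$ samples. Its window kernel estimate is
$$\tilde v=v+\frac ab\,(Av-v),\tag{1}$$
where
$$a=1-\|v\|^2+\langle v,Av\rangle,\qquad b=1+\frac1V\sum_x(Av)(x)+(M-1)\|Av-v\|^2.\tag{2}$$

This is the estimator of [1, Eqs. (23), (24)], and $a/b$ is the smoothing parameter $\hat s_0$ of [1, Eq. (31)]. We have only collected the three terms in braces in [1, Eq. (30)] into the square $\|Av-v\|^2$.

Since
$$0\le\langle v,Av\rangle\le\sum_{x,y}A_{xy}\frac{v(x)^2+v(y)^2}{2}\le\|v\|^2\le1,$$
we have $0\le a\le1\le b$. Thus $\tilde v$ is a convex combination of $v$ and $Av$, and its entries lie in $[0,1]$.

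### A. The Closeness Property

**Proposition 1.** *For every sample, $\|\tilde v-v\|\le M^{-1/2}$.*

*Proof:* Put $h=\|Av-v\|$. By (1), (2) and the inequality $1+t^2\ge2t$,
$$\|\tilde v-v\|\le\frac{h}{1+(M-1)h^2}\le\frac1{2\sqrt{M-1}}\le\frac1{\sqrt M}.\qquad\blacksquare\tag{3}$$

**Remark 1.** The correction in (1) is small because the squared length of $Av-v$ appears in its denominator. The shrinkage estimators of Stein [9] and of Fienberg and Holland [10] have the same form.

### B. The Separation Property

**Proposition 2.** *For every sample, each nonzero entry of $\tilde v$ is at least $1/(2n^3M^4)$.*

*Proof:* The entries of $v$ and $Av$ are integer multiples of $(VM)^{-1}$, so $a$ and $b$ are integer multiples of $(VM)^{-2}$. The entries of $b\tilde v=bv+a(Av-v)$ are therefore integer multiples of $(VM)^{-3}$. Both $v$ and $Av$ are nonnegative with sum at most $1$, so $\|Av-v\|^2\le2$ and $b\le2M$. The claim follows from $V\le n$. $\blacksquare$

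## III. Estimation of M-I Divergence

### A. The Ensemble Estimator

Fix $0<\mu<1$, and let $M=\mu\Gamma$ and $N=\Gamma-M$ be integers. Draw independent samples $X_1,\dots,X_\Gamma$ from $P$ and $Y_1,\dots,Y_M$ from $Q$. Let $\hat r$, $\hat p$ and $\hat q$ be the empirical p.m.f.s of $X_1,\dots,X_N$, of $X_{N+1},\dots,X_\Gamma$ and of $Y_1,\dots,Y_M$, respectively.

For window sizes $\tilde d_1,\dots,\tilde d_T$, let $\tilde p_l$ and $\tilde q_l$ be the kernel estimates obtained from $\hat p$ and $\hat q$. For real weights with $\sum_l\lambda_l=1$, the estimators of $F$ in [1, Eqs. (45), (48)] are
$$\hat F_l=\frac1N\sum_{i=1}^N e^{\varpi\tilde p_l(X_i)/\tilde q_l(X_i)},\qquad \hat F_\lambda=\sum_{l=1}^T\lambda_l\hat F_l.\tag{4}$$

**Definition 3.** A sample is *degenerate* if a denominator in (4) is zero or if $\hat F_\lambda<e^{-\Gamma}$. On degenerate samples put $\hat D=0$. On all other samples put
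$$\hat D=\log\hat F_\lambda-\varpi,$$
as in [1, Eq. (49)].

For nonnegative weights, $\hat F_\lambda\ge1$ whenever it is defined, so the default is used only where the original formula has no value. For signed weights, Proposition 4 shows that the threshold $e^{-\Gamma}$ cannot in general be lowered to zero.

### B. The MSE Convergence

If $\hat v$ is the empirical p.m.f. of $m$ independent draws from a p.m.f. $v$, then for all $x$ and $t>0$,
$$\mathbb E\|\hat v-v\|^2\le\frac1m,\qquad \Pr\{|\hat v(x)-v(x)|>t\}\le2e^{-2mt^2}.\tag{5}$$
The first bound follows by summing the variances $v(x)(1-v(x))/m$. The second is Hoeffding's inequality [11].

**Theorem 1.** *Suppose that $\sum_l\lambda_l=1$ and $\sum_l|\lambda_l|\le\Lambda$ for a constant $\Lambda$. Then*
$$\mathbb E(\hat D-D)^2=O(\Gamma^{-1}),$$
*and the sample is degenerate with probability $O(e^{-c\Gamma})$ for some $c>0$. The constants depend only on $P,Q,\varpi,\mu$ and $\Lambda$.*

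*Proof:* Define
$$\Psi(r,u,v)=\sum_x r(x)\,e^{\varpi u(x)/v(x)},\qquad z=(p,p,q),\qquad Z_l=(\hat r,\tilde p_l,\tilde q_l).$$
Then $F=\Psi(z)$, and $\hat F_l=\Psi(Z_l)$ whenever $\tilde q_l$ has no zero entry. By Proposition 1, for every $l$,
$$\|Z_l-z\|_\infty\le R:=\|(\hat r,\hat p,\hat q)-z\|_\infty+M^{-1/2}.$$
By (5), $\mathbb ER^2\le2/N+6/M=O(\Gamma^{-1})$.

The function $\Psi$ is smooth on the closed cube of radius $q_{\min}/2$ around $z$. Let $C>0$ be a Lipschitz constant for it there, in the maximum norm. Since $F>1$, the number
$$\theta=\min\Big\{\frac{q_{\min}}2,\ \frac{F-1}{C\Lambda}\Big\}$$
is positive.

*Case $R\le\theta$.* All the $Z_l$ lie in the cube, so
$$|\hat F_\lambda-F|\le\sum_l|\lambda_l|\,|\Psi(Z_l)-\Psi(z)|\le C\Lambda R\le F-1.$$
Hence $\hat F_\lambda\ge1$ and the sample is not degenerate. The logarithm is $1$-Lipschitz on $[1,\infty)$, so $|\hat D-D|\le C\Lambda R$.

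*Case $R>\theta$.* Once $M\ge4/\theta^2$, one of the $3n$ empirical frequencies must differ from its mean by more than $\theta/2$. By (5), this has probability at most $6ne^{-\min(M,N)\theta^2/2}=O(e^{-c\Gamma})$. Either the sample is degenerate and $\hat D=0$, or Proposition 2 gives
$$e^{-\Gamma}\le\hat F_\lambda\le\Lambda e^{2\varpi n^3M^4}.$$
In both situations $|\hat D-D|=O(\Gamma^4)$.

Adding the two cases,
$$\mathbb E(\hat D-D)^2\le C^2\Lambda^2\,\mathbb ER^2+O(\Gamma^8e^{-c\Gamma})=O(\Gamma^{-1}).\qquad\blacksquare$$

**Remark 2.** The case $T=1$ shows that a single window already attains the parametric rate. Moreover, $R$ depends on neither the windows nor the weights. Both may therefore vary with $\Gamma$ or be chosen from the data.

### C. The Bias and Variance

Theorems 2 and 3 of [1] assert, for one window and $K=[(2\tilde d_l+1)/L]^dM$, that
$$\mathrm{Bias}(\hat F_l)=\sum_jb_j\Big(\frac KM\Big)^{j/d}+o\Big(\frac KM\Big)+o\Big(\frac1K\Big)+O\Big(\frac1M\Big),\qquad \mathrm{Var}(\hat F_l)=O\Big(\frac1N\Big).\tag{6}$$
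Theorem 1 needs neither statement. Both are false as written (Proposition 3), because no logarithm tames the rare large values of $\hat F_l$. They become true once each term is capped. Put
$$\hat g(x)=\min\big\{e^{\varpi\tilde p_l(x)/\tilde q_l(x)},\,M\big\},\qquad F_l^\circ=\frac1N\sum_{i=1}^N\hat g(X_i),$$
with $\hat g(x)=M$ when $\tilde q_l(x)=0$.

**Theorem 2.** *The estimator $F_l^\circ$ equals $\hat F_l$ outside an event whose probability is exponentially small in $M$, and*
$$\mathrm{Bias}(F_l^\circ)=O\Big(\frac1M\Big),\qquad \mathrm{Var}(F_l^\circ)=O\Big(\frac1N+\frac1M\Big).$$

Appendix A contains the proof. As $M$ and $N$ are proportional, this gives (6) for $F_l^\circ$ with every $b_j=0$. There is thus no slowly decaying bias for the ensemble to cancel.

## IV. Application to the Optimally Weighted Ensemble

### A. The Rate with Optimized Weights

For fixed windows, [1] gives two convex programs for the weights. Both impose $\sum_l\lambda_l=1$ and use the functions
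$$\varphi_j(l)=\Big(\frac{2\tilde d_l+1}{L}\Big)^jM^{j/(2d)},\qquad 1\le j\le d.$$
The exact program [1, Eq. (38)] minimizes $\|\lambda\|^2$ subject to $\sum_l\lambda_l\varphi_j(l)=0$ for all $j$. The relaxed program [1, Eq. (44)], used in Algorithm 1 there, makes these sums small subject to $\|\lambda\|^2\le\epsilon$ for a fixed $\epsilon$.

**Corollary 1.** *If the weights solve either program, then $\mathrm{MSE}(\hat D)=O(\Gamma^{-1})$.*

*Proof:* In the exact program, the factor $M^{j/(2d)}$ cancels from each constraint, so the solution does not depend on $\Gamma$. In the relaxed program, $\sum_l|\lambda_l|\le\sqrt{T\epsilon}$ by the Cauchy–Schwarz inequality. Theorem 1 applies in both cases. $\blacksquare$

This is the main result of [1], with the default value of Definition 3.

### B. The Effect of Rare Samples

If $v=\delta_y$, then $a=0$ and $\tilde v=\delta_y$. So (4) divides by zero whenever all the $Y_i$ equal $y$ and $X_1\ne y$. This has positive probability for every $\Gamma$, and some default value is therefore unavoidable.

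The next two propositions show that filling in the undefined values is not always enough. The first explains the cap in Theorem 2, and the second explains the threshold in Definition 3.

**Proposition 3.** *Let $F'$ be any finite nonnegative statistic that equals $\hat F_l$ whenever $\hat F_l$ is defined. For all $P$, $Q$ and $\varpi$, both $\mathbb EF'$ and $\mathrm{Var}(F')$ tend to infinity with $\Gamma$.*

**Proposition 4.** *Let $d=1$, $L\ge6$, $\mu=1/2$, $T=2$ and $\tilde d_l=l$. Fix $P$, $Q$ and weights with $\lambda_2<0$. Let $E$ be the event that $\hat F_\lambda$ is defined and positive. For a dense set of $\varpi>0$,*
$$\limsup_{\Gamma\to\infty}\ \mathbb E\big[(\log\hat F_\lambda-\varpi-D)^2;\,E\big]=\infty.\tag{7}$$

Their proofs are in Appendices B and C.

**Remark 3.** Negative weights do occur. For the windows in Proposition 4, the exact program gives $\lambda_2=-3/2$. The relaxed program with $\epsilon=3$, as in the simulations of [1], gives $\lambda_2=(1-\sqrt5)/2$.

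## V. Conclusion

In this paper, we gave a short proof of the parametric MSE rate for the ensemble estimator of M-I divergence, with a default value on degenerate samples. The kernel estimate always stays within $M^{-1/2}$ of the empirical distribution, which handles typical samples. Its nonzero entries are bounded below by an inverse power of $M$, which handles the others. The rate therefore holds for all bounded weights and does not come from bias cancellation. Our bounds do not address whether optimizing the weights helps at small sample sizes.

## Appendix A. Proof of Theorem 2

A corner of $\mathbb U$ has fewer than $V$ neighbors and has positive mass under $p$. Hence $\sum_x(Ap)(x)<1$, so $Ap\ne p$. Likewise $Aq\ne q$. By continuity, there is $\eta\in(0,q_{\min}/4]$ such that $\|Av-v\|\ge\eta$ whenever $v$ is within $\eta$ of $p$ or of $q$ in the maximum norm.

Put $S=\|(\hat p,\hat q)-(p,q)\|_\infty\le1$. By (5),
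$$\mathbb ES^2\le2/M,\qquad\Pr\{S>\eta\}\le4ne^{-2M\eta^2}.\tag{8}$$

Suppose that $S\le\eta$. The first inequality in (3) shows that $\tilde p_l-\hat p$ and $\tilde q_l-\hat q$ have norm at most $1/((M-1)\eta)$. For large $M$, every pair $(\tilde p_l(x),\tilde q_l(x))$ then lies in $[0,1]\times[q_{\min}/2,1]$. On this rectangle, $e^{\varpi u/v}$ is smooth and, for large $M$, less than $M$. Thus $F_l^\circ=\hat F_l$, which proves the first assertion.

Fix $x$ and put $g(x)=e^{\varpi p(x)/q(x)}$. Let $c_1,c_2$ be the partial derivatives of $e^{\varpi u/v}$ at $(p(x),q(x))$, and define $\xi$ by
$$\hat g(x)-g(x)=c_1\big(\hat p(x)-p(x)\big)+c_2\big(\hat q(x)-q(x)\big)+\xi.$$
When $S\le\eta$, Taylor's theorem on the rectangle gives $\xi=O(S^2+1/M)$. When $S>\eta$, the cap gives $\xi=O(M)$. By (8), both $\mathbb E|\xi|$ and $\mathbb E\xi^2$ are $O(1/M)$. The linear part has mean zero and second moment $O(1/M)$. Therefore
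$$\mathbb E[\hat g(x)-g(x)]=O(1/M),\qquad\mathbb E\big[(\hat g(x)-g(x))^2\big]=O(1/M).$$

The function $\hat g$ is independent of $X_1,\dots,X_N$, so
$$\mathrm{Bias}(F_l^\circ)=\sum_xp(x)\,\mathbb E[\hat g(x)-g(x)]=O(1/M).$$
For the variance, write
$$F_l^\circ-F=\Big(\frac1N\sum_{i=1}^Ng(X_i)-F\Big)+\frac1N\sum_{i=1}^N(\hat g-g)(X_i).$$
The first term has second moment $\mathrm{Var}(g(X_1))/N$. By convexity, the second has second moment at most $\sum_xp(x)\,\mathbb E[(\hat g(x)-g(x))^2]=O(1/M)$. $\blacksquare$

## Appendix B. Proof of Proposition 3

Each individual sample has probability at least $\pi_\Gamma=(p_{\min}q_{\min})^\Gamma$. Choose distinct points $x,y,y'$ with $y$ a neighbor of $x$. Consider a sample in which every $X_i$ equals $x$ and
$$\hat q=\Big(1-\frac1M\Big)\delta_y+\frac1M\delta_{y'}.$$
For $v=\hat q$, (2) gives
$$a=\frac{2(1+A_{yy'})(M-1)}{M^2},\qquad b\ge(M-1)\Big(1-\frac2M\Big)^2,$$
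where the second bound uses only the $y$ coordinate of $Av-v$.

Since $v(x)=0$ and $0<(Av)(x)\le1$, we obtain $0<\tilde q_l(x)=O(M^{-2})$. Also $\tilde p_l(x)=1$. On this sample, therefore, $F'\ge e^{\kappa M^2}$ for some constant $\kappa>0$ and all large $M$. It follows that $\mathbb EF'\ge\pi_\Gamma e^{\kappa M^2}\to\infty$.

On the sample in which all $X_i$ and $Y_i$ equal $x$, we have $F'=e^\varpi$. With $F''$ an independent copy of $F'$, for large $M$,
$$\mathrm{Var}(F')=\tfrac12\mathbb E(F'-F'')^2\ge\pi_\Gamma^2\big(e^{\kappa M^2}-e^\varpi\big)^2\to\infty.\qquad\blacksquare$$

## Appendix C. Proof of Proposition 4

Fix $t>0$ and let $M$ be large. Consider a sample in which every $X_i$ equals $1$ and exactly $k=\lfloor t\sqrt M\rfloor$ of the $Y_i$ equal $1$. Divide the other $Y_i$ as evenly as possible between $2$ and $6$. Then $\tilde p_l=\delta_1$, and $\hat q\to w=(\delta_2+\delta_6)/2$ as $M\to\infty$.

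Let $A_l$ be the matrix for window $l$. We have $\langle w,A_lw\rangle=0$ and $(A_lw)(1)=1/(4l)$. By (1) and (2),
$$M\tilde q_l(1)=k+\beta_l+o(1),\qquad\beta_l=\frac1{4l\,(1+2\|A_lw\|^2)}.$$
The entries of $A_1w$ are at most $1/4$ and sum to at most $1$, so $\|A_1w\|^2\le1/4$. Hence $\beta_1\ge1/6>1/8\ge\beta_2$. The numbers $\rho_l=1/\tilde q_l(1)$ therefore satisfy
$$\rho_2-\rho_1\to(\beta_1-\beta_2)/t^2>0.$$

On this sample, $\hat F_\lambda=\lambda_1e^{\varpi\rho_1}-|\lambda_2|e^{\varpi\rho_2}$, where $\lambda_1=1+|\lambda_2|$. For large $M$, this is positive for $\varpi<\varpi_M$ and vanishes at
$$\varpi_M=\frac{\log(\lambda_1/|\lambda_2|)}{\rho_2-\rho_1}\ \longrightarrow\ \frac{t^2\log(\lambda_1/|\lambda_2|)}{\beta_1-\beta_2}.$$
Every positive number is such a limit for a suitable $t$.

Now let $J_0\subset(0,\infty)$ be any compact interval of positive length. Given $J_{j-1}$, choose $t$ and then $M\ge j$ so that $\varpi_M$ lies in its interior. The probability of the sample above is positive and does not depend on $\varpi$. As $\varpi\uparrow\varpi_M$, its value of $\log\hat F_\lambda$ tends to $-\infty$, while $\varpi+D$ stays bounded. So there is a compact interval $J_j\subset J_{j-1}$ of positive length on which the expectation in (7), at $\Gamma=2M$, exceeds $j$. The intersection $\bigcap_jJ_j$ is nonempty, and each of its points satisfies (7). $\blacksquare$
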